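# Proximal Gradient Algorithm with Secant Momentum and Flexible Restart: Optimal Superlinear Convergence on Almost Every Nonconvex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2020) showed that a proximal gradient algorithm with momentum tolerates arbitrary restart schedules in nonconvex composite optimization, and they derived its rates from the Kurdyka-Łojasiewicz (KŁ) property. We propose a restarted algorithm that retains these guarantees and converges superlinearly on almost every problem. Given any $f$ with Lipschitz gradient and any convex $g$, for Lebesgue-almost every linear term in the objective, its iterates are almost surely within $K^{-(1/2-o(1))K}$ of their limit after $K$ oracle calls, provided the level sets are compact. No KŁ property, definability, semismoothness or second-order smoothness is assumed. We also prove that no first-order method improves the constant $1/2$, in any dimension, even for strongly convex objectives.

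## 1 Introduction

Many learning problems ask to minimize a smooth nonconvex loss $f$ plus a convex regularizer $g$. Proximal gradient algorithms are the standard tool, and they are often combined with momentum that is reset from time to time [O'Donoghue and Candès, 2015].

[Zhou et al., 2020] developed a nonconvex theory for this practice. Under any restart schedule, their algorithm APG-restart drives the smallest squared gradient mapping to zero at the rate $O(1/K)$. If the objective has the KŁ property with parameter $\theta$, the iterates converge. After $t$ restart periods their error is $O(t^{-\theta/(1-2\theta)})$ for $\theta<\frac12$, geometrically small for $\frac12\le\theta<1$, and eventually zero for $\theta=1$. Three questions remain.

*(a)* Rates of this form are optimal for the worst problem [Carmon et al., 2020; Masiha et al., 2026]. What is the optimal rate for a *typical* problem? *(b)* Known explicit superlinear rates rely on regularity beyond a Lipschitz gradient. Is that regularity needed? *(c)* The existing theorem shows that restart does no harm. Can restart help to reach a higher order of convergence?

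We answer these questions with the usual meaning of "typical": a statement must hold for the objective $f+g-\langle b,\cdot\rangle$ for every pair $f,g$ and Lebesgue-almost every $b\in\mathbb R^d$.

### 1.1 Our Contributions

We propose SPG-restart, a randomized proximal gradient algorithm with secant momentum (Algorithm 1), and prove the following.

- On every problem and under every restart schedule, it has the global rate, the variable convergence and the KŁ rates of APG-restart. The linear and sublinear rates are counted in iterations instead of periods (Theorems 1–3).
- If $b$ is uniform in a small ball, the expected number of iterates that are not $\epsilon$-stationary is $O(\log(1/\epsilon))$, with an explicit constant (Theorem 1).
- For almost every $b$, a wide class of restart schedules gives $\|x_K-x^*\|\le K^{-(1/2-o(1))K}$ almost surely. Equivalently, accuracy $\epsilon$ costs at most
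$$(2+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
oracle calls. Unless the algorithm stops exactly at a critical point, $x^*$ is a strict local minimizer. This is our main result (Theorem 4).
- This rate is optimal among all first-order methods, including its leading constant (Theorem 5).

The speed-up concerns almost every problem, and we do not improve the worst-case exponents. The $o(1)$ term depends on the problem, including its dimension. Unlike APG-restart, the algorithm uses function values and $O(d^2)$ memory.

### 1.2 Related Works

**Momentum and restart in nonconvex optimization:** Accelerated proximal methods for nonconvex problems appear in [Li and Lin, 2015; Ghadimi and Lan, 2016], and [Zhou et al., 2020] allowed arbitrary restart. For smooth objectives with Lipschitz Hessian, momentum attains the complexity $O(\epsilon^{-7/4})$ [Li and Lin, 2023; Hermant et al., 2026].

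**Rates under the KŁ property and their limits:** The KŁ analysis that we use comes from [Attouch and Bolte, 2009; Bolte et al., 2014]. Matching dimension-free lower bounds are proved in [Yue et al., 2023; Masiha et al., 2026]. The exponent in the $\epsilon^{-2}$ complexity is optimal even in fixed dimension $d\ge6$ [Ou, 2026]. Faster rates are known under additional structure, such as fourth-order growth [Davis et al., 2024].

**Secant and Newton-type methods:** Our momentum is the secant extrapolation of [Wolfe, 1959; Anderson, 1965], with one model reused for several steps as in [Shamanskii, 1967]. The closest algorithm is the guarded Anderson acceleration of [Mai and Johansson, 2020]. Like it, we work with the normal map of [Robinson, 1992]. Our merit function is of the type used by [Ouyang and Milzarek, 2021]. Superlinear convergence for nonsmooth problems is usually obtained from semismoothness [Qi and Sun, 1993] or strict second-order differentiability [Themelis et al., 2018]. Explicit quasi-Newton rates of order $(C/K)^{K/2}$ assume Lipschitz-type continuity of the Hessian [Rodomanov and Nesterov, 2022; Jin and Mokhtari, 2023]. We know of no earlier explicit superlinear rate that holds generically under a Lipschitz gradient alone.

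**Generic problems:** Almost-everywhere second-order differentiability and generic nondegeneracy are classical themes [Rockafellar, 1985; Drusvyatskiy and Lewis, 2011]. For semialgebraic objectives, generic linear terms also produce smooth active manifolds [Drusvyatskiy et al., 2016; Davis and Drusvyatskiy, 2022]. Such manifolds need not exist in our setting, and we use the quantitative differentiation theorem of [Dorronsoro, 1985] in their place. Average-case root finding for smoother functions was studied by [Novak et al., 1995].

## 2 Preliminaries

We write $\partial h$ for the limiting subdifferential of a proper lower-semicontinuous function $h$. A point $x$ is *critical* if $0\in\partial h(x)$.

**Definition 1** (KŁ property). The function $h$ has the KŁ property if the following holds for each compact $\Omega\subset\operatorname{dom}h$ on which $h$ equals a constant $h_\Omega$. There are $c,\epsilon_0>0$ and $\theta\in(0,1]$ such that
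$$c\,(h(x)-h_\Omega)^{\theta-1}\operatorname{dist}(0,\partial h(x))\ge1$$
whenever $\operatorname{dist}(x,\Omega)<\epsilon_0$ and $h_\Omega<h(x)<h_\Omega+\epsilon_0$.

**Definition 2** (Proximal mapping and envelope). For $\eta>0$, the minimizer and the minimum value of $h(x)+\frac1{2\eta}\|x-w\|^2$ over $x$ are $\operatorname{prox}_{\eta h}(w)$ and the Moreau envelope of $h$ at $w$, respectively.

If $h+\frac L2\|\cdot\|^2$ is convex and $\eta L<1$, the envelope is continuously differentiable with gradient $(w-\operatorname{prox}_{\eta h}(w))/\eta$ [Rockafellar and Wets, 1998].

We also use two facts about a Lipschitz map $R:\mathbb R^d\to\mathbb R^d$ [Evans and Gariepy, 2015]. It is differentiable almost everywhere (Rademacher's theorem), and $\operatorname{vol}R(E)\le\int_E|\det DR|$ for measurable $E$ (the area formula).

## 3 SPG-restart for Nonsmooth & Nonconvex Optimization

We study the problem
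$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x).\tag{P}$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, $g$ is proper, lower-semicontinuous and convex, and $F$ has compact level sets. In particular, $F^*:=\inf F$ is finite.

Replacing $f$ by $f-\langle b,\cdot\rangle$ gives a problem $(\mathrm P_b)$ with objective $F_b$.

Fix $\eta=1/(4L)$ and define
$$p(y)=\operatorname{prox}_{\eta g}(y),\qquad T(y)=y+\eta\nabla f(p(y)),$$
$$R(y)=T(y)-p(y),\qquad V(y)=F(p(y))+\frac{\|R(y)\|^2}{2\eta}.$$
One *oracle call* at $y$ returns $p(y)$, $\nabla f(p(y))$ and $F(p(y))$.

The residual satisfies $R(y)/\eta\in\partial F(p(y))$, so its zeros give critical points. The update $y\mapsto y-R(y)=p(y)-\eta\nabla f(p(y))$ is an ordinary proximal gradient step.

> **Algorithm 1: SPG-restart**
>
> **Input:** $x_{-1}\in\operatorname{dom}g$ and a rule that produces restart times $0=Q_0<Q_1<\cdots$.
>
> **Initialize:** $y_0=x_{-1}-\eta\nabla f(x_{-1})$.
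>
> **For** $k=0,1,\dots$:
>
> Set $x_k=p(y_k)$, $R_k=R(y_k)$ and $m_k=\min_{j\le k}\|R_j\|$. Stop if $R_k=0$. Let $Q$ be the latest restart time not exceeding $k$. Draw $\xi_k$ uniformly from the unit ball.
>
> 1. *Restart* ($k=Q$). Set $y_{k+1}=y_k-R_k$.
> 2. *Perturbed step* ($Q+1\le k\le Q+d+1$). Set $y_{k+1}=y_k-R_k+\frac1{16}\|R_k\|\xi_k$.
> 3. *Momentum step* ($k\ge Q+d+2$). Let $S$ and $Y$ have columns $y_{j+1}-y_j$ and $R_{j+1}-R_j$, for $Q+2\le j\le Q+d+1$. If $Y$ is invertible, form
> $$\hat y_k=y_k-SY^{-1}R_k+\omega_k\|R_k\|\xi_k,\qquad \omega_k=k^{-1/2}e^{\sqrt{\log k}}.$$
> Accept $y_{k+1}=\hat y_k$ if
> $$V(\hat y_k)\le V(y_k)-\frac{\|R_k\|^2}{4\eta},\quad \|R(\hat y_k)\|\le\frac{m_k}2,\quad \|\hat y_k-y_k\|\le k\,m_k.\tag{1}$$
> If $Y$ is singular or (1) fails, set $y_{k+1}=y_k-R_k$.

If the algorithm stops, we extend its sequences as constants.

**Secant momentum:** The vector $-SY^{-1}R_k$ is a combination of earlier displacements. Its coefficients are chosen so that the corresponding changes of the residual cancel $R_k$. An iteration costs one oracle call, or two when a trial point is rejected. The matrix $Y$ is factored once per period.

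**Flexible restart:** The decision to restart at time $k$ may use any information available before $\xi_k$ is drawn. Fixed periods, adaptive tests and finitely many restarts are all allowed. We write $q_t=Q_{t+1}-Q_t$. Restart matters because the best linear model of $R$ changes as the iterates reach finer scales. Table 1 lists the resulting rates.

| Restart scheme | Bound on $\lVert x_K-x^*\rVert$ for almost every $b$ |
|---|---|
| Any rule | $Ce^{-cK}$ |
| Fixed period $q>d+2$ | $K^{-(\frac{q-d-2}{2q}-o(1))K}$ |
| Any rule with $q_t\to\infty$ and $q_t\le(\log Q_t)^{O(1)}$ | $K^{-(\frac12-o(1))K}$ |

*Table 1: Rates of SPG-restart. An example for the last row is $q_t=d+3+\lceil\log(1+Q_t)\rceil$.*

## 4 Convergence Analysis of SPG-restart

All proofs are in the appendices. We begin with two estimates that hold for every schedule and every outcome of the random draws.

**Lemma 1** (Algorithm dynamic). *Under Assumption 1,*
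$$V(y_0)\le F(x_{-1}),\qquad V(y_{k+1})\le V(y_k)-\frac{\|R_k\|^2}{4\eta}.\tag{2}$$
*Let $V_\infty=\lim_kV(y_k)$ and $r_k=V(y_k)-V_\infty$. Then for all $K\ge1$,*
$$\sum_{k=2K}^{4K-1}\|y_{k+1}-y_k\|\le20\sqrt{\eta K r_K}.\tag{3}$$

Neither estimate involves the restart times, so the rates below can be counted in iterations.

**Theorem 1** (Global convergence rate). *Let Assumption 1 hold and use any restart rule.*

1. *For all $K\ge1$,*
$$\min_{k<K}\operatorname{dist}^2(0,\partial F(x_k))\le\frac{16L(F(x_{-1})-F^*)}K.$$
2. *Suppose that for all $\|b\|\le\sigma$, we have $F_b(x_{-1})-\inf F_b\le\Delta$ and the set $\{F_b\le F_b(x_{-1})\}$ lies within distance $D$ of $x_{-1}$. Run Algorithm 1 on $(\mathrm P_b)$ with $b$ uniform in the ball of radius $\sigma$. For $0<\epsilon<\sigma$, the expected number of indices $k$ with $\operatorname{dist}(0,\partial F_b(x_k))>\epsilon$ is at most*
$$\frac{16L\Delta}{\sigma^2}+\Big(300+\frac{500LD}\sigma\Big)^d\Big\lceil\log_2\frac\sigma\epsilon\Big\rceil.$$

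The norm of the gradient mapping at $x$ is at most $\operatorname{dist}(0,\partial F(x))$, so part 1 gives the global rate of [Zhou et al., 2020]. Part 2 is a smoothed bound in the sense of [Spielman and Teng, 2004]. It replaces $\epsilon^{-2}$ by $\log(1/\epsilon)$, with a constant that is exponential in $d$.

Next we describe the local geometry that almost every problem has.

**Definition 3** (Regular problem). A zero $y^*$ of $R$ is *regular* if $R$ and $T$ are differentiable at $y^*$, the matrix $DR(y^*)$ is invertible, and there are matrices $J_n$ and numbers $\gamma_n\ge0$, for $n\ge0$, such that
$$\sum_n\gamma_n^2<\infty,\qquad\|J_{n+1}-J_n\|\le\gamma_n,\qquad \operatorname*{avg}_{\|z\|\le2^{-n}}\|R(y^*+z)-J_nz\|^2\le4^{-n}\gamma_n^2.\tag{4}$$
The problem is *regular* if all zeros of $R$ are regular.

**Lemma 2** (Almost every problem is regular). *Let $f$ have an $L$-Lipschitz gradient, and let $g$ be proper, lower-semicontinuous and convex. Then $(\mathrm P_b)$ is regular for Lebesgue-almost every $b$.*

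The exceptional set does not depend on the initial point or the restart rule. Sometimes the data already supply the random linear term. For example, let $f(x)=\frac12\|\Phi x-v\|^2+h(x)$, where $\Phi$ has full column rank, $h$ has a Lipschitz gradient, and the response $v$ has a density. Then (P) itself is regular with probability one.

**Theorem 2** (Variable convergence). *Let Assumption 1 hold. Suppose that $F$ has the KŁ property or that (P) is regular. Then, under any restart rule, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a critical point $x^*$. In the regular case the convergence is linear.*

**Theorem 3** (Convergence rates under the KŁ property). *Let Assumption 1 hold and use any restart rule. Suppose that $x_k\to x^*$ and that the KŁ inequality holds at $x^*$ with parameter $\theta$.*

1. *If $\theta=1$, the algorithm stops after finitely many iterations, provided that the rule keeps issuing restarts.*
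2. *If $\theta\in[\frac12,1]$, both $|F(x_K)-F(x^*)|$ and $\|x_K-x^*\|$ are $O(e^{-cK})$ for some $c>0$.*
3. *If $\theta\in(0,\frac12)$, then $|F(x_K)-F(x^*)|=O(K^{-\frac1{1-2\theta}})$ and $\|x_K-x^*\|=O(K^{-\frac\theta{1-2\theta}})$.*

These two theorems follow from Lemma 1 by standard arguments. They show that the earlier guarantees are kept on the exceptional problems.

We now state the main result. Let $M_K$ be the number of momentum steps, accepted or not, among the first $K$ iterations.

**Theorem 4** (Convergence rates on almost every problem). *Let Assumption 1 hold and let (P) be regular. Suppose that, for a constant $A>0$, the restart rule ensures $q_t\le(\log Q_t)^A$ for all large $t$, with every period finite. Then almost surely either the algorithm stops at a critical point, or all of the following hold.*

1. *The first $K$ iterations use $(1+o(1))K$ oracle calls.*
2. *We have $\|x_K-x^*\|\le K^{-M_K/2+o(K)}$ and $|F(x_K)-F(x^*)|\le K^{-M_K+o(K)}$.*
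3. *If $\limsup M_K/K>0$, then $F(x)\ge F(x^*)+c\|x-x^*\|^2$ near $x^*$ for some $c>0$.*

*In particular, if also $q_t\to\infty$, then*
$$\|x_K-x^*\|\le K^{-(1/2-o(1))K},\qquad |F(x_K)-F(x^*)|\le K^{-(1-o(1))K}.$$

The proof rests on the following idea. Differentiability at $y^*$ gives no rate, and $J_n$ may approach $DR(y^*)$ very slowly. However, square summability in (4) forces $R$ to be linear up to a relative error of about $K^{-1/2}$ on most short ranges of scales visited in $K$ iterations. Each restart learns the linear model of the current range, and each momentum step then gains a factor of about $K^{-1/2}$. Since (4) controls only averages, we perturb the steps so that the iterates usually avoid the points where the model is poor.

## 5 Optimality of the Rate

Take $g=0$. A *first-order method* announces at step $k$ a query point and an estimate $x_k$. Both are measurable functions of $b$, a random seed, and the values and gradients of $f$ at the earlier queries.

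**Theorem 5** (Lower bound). *For every $d\ge1$ and every first-order method, there is a $1$-strongly convex $f:\mathbb R^d\to\mathbb R$ with $2$-Lipschitz gradient that has the following property. For almost every $b$, almost surely,*
$$\|x_K-x_b^*\|\ge K^{-(1/2+o(1))K},$$
*where $x_b^*$ is the unique critical point of $f-\langle b,\cdot\rangle$.*

By strong convexity, the function value rate in Theorem 4 is optimal as well. Thus nonconvexity, the regularizer and the dimension have no effect on the leading term of the optimal generic rate.

## 6 Conclusion

We determined the optimal rate of first-order methods on almost every composite problem with a Lipschitz gradient and a convex regularizer. The rate is $K^{-(1/2+o(1))K}$, and SPG-restart attains it under a wide class of restart schedules while keeping the known guarantees on all other problems. The results are theoretical. We have not tested how early the superlinear regime begins in practice, and we do not know whether a deterministic method attains the constant $1/2$ in every dimension.

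## Appendix A: Proof of Lemma 1

Both $p$ and $\mathrm{id}-p$ are nonexpansive. Hence $T-\mathrm{id}$ is $\frac14$-Lipschitz, and $R$ and $T$ are $\frac54$-Lipschitz.

Let $e$ be the Moreau envelope of $F$ with parameter $\eta$. Since $(T(y)-p(y))/\eta\in\partial F(p(y))$, the point $p(y)$ minimizes the strongly convex function $F+\frac1{2\eta}\|\cdot-T(y)\|^2$. Therefore
$$V=e\circ T,\qquad \nabla e\circ T=R/\eta.\tag{5}$$
In particular, $V$ is continuous. Using $p(y)$ as a competitor in the definition of $e(T(y'))$ gives
$$V(y')\le V(y)+\frac1\eta\Big(\frac54\|R(y)\|\,\|y'-y\|+\|y'-y\|^2\Big).\tag{6}$$

Now let $x\in\operatorname{dom}g$, $y=x-\eta\nabla f(x)$ and $p=p(y)$. The subgradient inequality for $(y-p)/\eta\in\partial g(p)$ and the descent lemma for $f$ give
$$F(p)\le F(x)-\frac7{8\eta}\|x-p\|^2.$$
Also $R(y)=x-p+\eta(\nabla f(p)-\nabla f(x))$ has norm at most $\frac54\|x-p\|$. Since $\frac{25}{32}<\frac78$, we obtain $V(y)\le F(x)$. This proves $V(y_0)\le F(x_{-1})$, and with $x=x_k$ it gives
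$$V(y_k-R_k)\le F(x_k)=V(y_k)-\frac{\|R_k\|^2}{2\eta}.\tag{7}$$

We have $\|R(y_k-R_k)\|\le\frac94\|R_k\|$. By (6), the perturbation in step 2 increases the left side of (7) by at most
$$\Big(\frac{45}{256}+\frac1{256}\Big)\frac{\|R_k\|^2}\eta\le\frac{\|R_k\|^2}{4\eta}.$$
Accepted momentum steps satisfy (2) by (1). Thus (2) holds in all cases. The limit $V_\infty$ is finite because $V\ge F^*$.

Summing (2) gives $\sum_{k\ge K}\|R_k\|^2\le4\eta r_K$, and hence $m_{2K}\le2\sqrt{\eta r_K/K}$. Each accepted momentum step at least halves $m_k$. The accepted steps in $[2K,4K)$ therefore have total length at most
$$4K\cdot2m_{2K}\le16\sqrt{\eta Kr_K}.$$
Every other step has length at most $\frac{17}{16}\|R_k\|$. By Cauchy–Schwarz, these steps contribute at most $\frac{17}{16}\sqrt{8\eta Kr_K}$. Adding the two bounds proves (3). ∎

## Appendix B: Proof of Theorem 1

By (2),
$$\sum_k\|R_k/\eta\|^2\le16L(F(x_{-1})-F^*).$$
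Since $R_k/\eta\in\partial F(x_k)$, part 1 follows.

For part 2, the residual of $(\mathrm P_b)$ is $R_b=R-\eta b$. Inequalities (2) and (6) apply to $(\mathrm P_b)$, since their proofs do not use compactness. At most $16L\Delta/\sigma^2$ indices have $\|R_b(y_k)\|>\eta\sigma$.

Fix $0<s\le\eta\sigma$, and let $N_s$ count the indices with $s/2<\|R_b(y_k)\|\le s$. For two such indices, the merit values differ by at least $s^2/(16\eta)$. By (6), the two points are more than $s/25$ apart. Hence the balls of radius $s/50$ around these points are disjoint, and $\|R_b\|\le2s$ on them.

We have $\|x_k-x_{-1}\|\le D$ and
$$y_k=x_k-\eta\nabla f(x_k)+\eta b+R_b(y_k).$$
So all the small balls lie in the ball of radius $D'=\frac54D+3\eta\sigma$ around $x_{-1}-\eta\nabla f(x_{-1})$, which does not depend on $b$.

For each fixed $y$, the probability that $\|R(y)-\eta b\|\le2s$ is at most $(2s/(\eta\sigma))^d$. Integrating over the large ball gives
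$$\mathbb E[N_s]\,(s/50)^d\le (D')^d\,(2s/(\eta\sigma))^d.$$
Thus $\mathbb E[N_s]\le(300+500LD/\sigma)^d$. Sum this over $s=2^{-j}\eta\sigma$ for $0\le j<\lceil\log_2(\sigma/\epsilon)\rceil$. ∎

## Appendix C: Proof of Lemma 2

We first prove the $L^2$ case of Dorronsoro's theorem by the standard Fourier argument. Multiply $R$ by a smooth cutoff that equals one on a large open ball, and call the result $\tilde R$. Then $\tilde R$ and $D\tilde R$ are in $L^2$.

Let $J_n(\cdot)$ be obtained from $D\tilde R$ by keeping only the frequencies $\|\zeta\|\le2^n$. Define
$$\gamma_n(y)^2=\|J_{n+1}(y)-J_n(y)\|_F^2+4^n\operatorname*{avg}_{\|z\|\le2^{-n}}\|\tilde R(y+z)-\tilde R(y)-J_n(y)z\|^2.$$
As a function of $y$, the last difference is the image of $\tilde R$ under the Fourier multiplier
$$e^{i\langle\zeta,z\rangle}-1-i\langle\zeta,z\rangle\mathbf 1_{\|\zeta\|\le2^n}.$$
Its modulus is at most $2\min\{4^{-n}\|\zeta\|^2,1\}$. Moreover,
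$$\sum_n4^n\min\{16^{-n}\|\zeta\|^4,1\}\le C\|\zeta\|^2,$$
and the functions $J_{n+1}-J_n$ have disjoint frequency supports. Plancherel's theorem gives
$$\int\sum_n\gamma_n(y)^2\,dy\le C\|D\tilde R\|_{L^2}^2<\infty.$$

Hence $\sum_n\gamma_n(y)^2<\infty$ for almost every $y$. For $y$ in the ball, replacing $\tilde R$ by $R$ in the averages changes only finitely many terms. Exhausting $\mathbb R^d$ by balls, we conclude that (4) holds for $R-R(y)$ at almost every $y$.

Let $E$ be the set of points where this conclusion fails, where $R$ or $T$ is not differentiable, or where $\det DR=0$. Almost every point of $E$ is of the last kind, so $R(E)$ is null by the area formula. The maps of $(\mathrm P_b)$ are $R-\eta b$ and $T-\eta b$. Therefore $(\mathrm P_b)$ is regular whenever $\eta b\notin R(E)$. ∎

## Appendix D: Proofs of Theorems 2 and 3

Assume that the algorithm does not stop, so that $r_k>0$ for all $k$. By (2), $R_k\to0$ and the $x_k$ lie in a compact level set. Hence $y_k=x_k-\eta\nabla f(x_k)+R_k$ is bounded.

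Each limit point $\bar y$ satisfies $R(\bar y)=0$ and $F(p(\bar y))=V(\bar y)=V_\infty$. The limit set $\Omega$ of $\{x_k\}$ is therefore a compact set of critical points on which $F=V_\infty$. From (2) we also have
$$\|R_k\|^2\le4\eta r_k,\qquad|F(x_k)-V_\infty|\le3r_k.\tag{8}$$

We claim that for some $\vartheta\in(0,\frac12]$ and all large $k$,
$$r_k\le C\|R_k\|^{1/(1-\vartheta)}.\tag{9}$$

*The KŁ case.* Apply Definition 1 to $\Omega$. If $\theta<1$, it gives $F(x_k)-V_\infty\le C\|R_k\|^{1/(1-\theta)}$ for large $k$. If $\theta=1$, it gives $F(x_k)\le V_\infty$ for large $k$. Adding $\|R_k\|^2/(2\eta)$ proves (9) with $\vartheta=\min\{\theta,\frac12\}$.

*The regular case.* Near each zero $\bar y$, invertibility of $DR(\bar y)$ gives $\|y-\bar y\|\le C\|R(y)\|$. So the zeros are isolated, and $\{y_k\}$ has finitely many limit points. For large $k$, apply (6) at the limit point $\bar y$ nearest to $y_k$. This gives
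$$r_k\le\|y_k-\bar y\|^2/\eta\le C\|R_k\|^2,$$
which is (9) with $\vartheta=\frac12$.

Combining (2) and (9), we get $r_k-r_{k+1}\ge c\,r_k^{2-2\vartheta}$. If $\vartheta=\frac12$, then $r_{k+1}\le(1-c)r_k$. If $\vartheta<\frac12$, convexity of $r\mapsto r^{2\vartheta-1}$ gives
$$r_{k+1}^{2\vartheta-1}-r_k^{2\vartheta-1}\ge c(1-2\vartheta),$$
so $r_k=O(k^{-1/(1-2\vartheta)})$.

Sum (3) over $K,2K,4K,\dots$. The length of $\{y_k\}$ after time $2K$ is $O(e^{-c'K})$ in the first case and $O(K^{-\vartheta/(1-2\vartheta)})$ in the second. Since $p$ is nonexpansive, Theorem 2 follows. Taking $\Omega=\{x^*\}$ and using (8) gives parts 2 and 3 of Theorem 3.

Finally, let $\theta=1$ and let $k$ be a large restart time. Then (7) gives $V(y_{k+1})\le F(x_k)\le V_\infty$. This contradicts $r_{k+1}>0$ and proves part 1. ∎

## Appendix E: Proof of Theorem 4

The zeros of $R$ are isolated, hence countable, and $y_k$ converges by Appendix D. It suffices to fix a zero $y^*$ and argue on the event that the algorithm does not stop and $y_k\to y^*$. In asymptotic estimates, constants may depend on the realization but not on $k$ or $K$.

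**Step 1: Deterministic estimates.** Let $a_k=\|y_k-y^*\|$. Appendix D and (8) show that, for large $k$,
$$a_k\asymp\|R_k\|\asymp\sqrt{r_k}\asymp m_k,\qquad a_j\le C\chi^{j-k}a_k\quad(j\ge k),\tag{10}$$
for some $\chi<1$. The comparison with $m_k$ holds because $r_k$ decreases and the index attaining $m_k$ tends to infinity.

Comparing (4) with differentiability at $y^*$ gives $J_n\to DR(y^*)$. Thus $J_n$ and $J_n^{-1}$ are bounded for large $n$.

Write the random point formed in step 2 or step 3 of the algorithm as $\hat y_k=c_k+\rho_k\xi_k$. Here $c_k$ and $\rho_k$ are determined before $\xi_k$ is drawn.

*Claim.* For large $k$, a momentum trial with $\|c_k-y^*\|\le\rho_k$ is accepted whatever $\xi_k$ is, and
$$r_{k+1}\le16\,\omega_k^2\,r_k.\tag{11}$$

Indeed, $\|\hat y_k-y^*\|\le2\omega_k\|R_k\|$ and $\omega_k\to0$. So the last two tests in (1) hold by (10). By (6),
$$V(\hat y_k)\le V_\infty+4\omega_k^2\|R_k\|^2/\eta.$$
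If the trial were rejected, (7) would give $V_\infty\le V(y_{k+1})\le V(y_k)-\|R_k\|^2/(2\eta)$. The first test would then hold as soon as $\omega_k\le\frac14$, a contradiction. The last display and (8) give (11).

**Step 2: Most draws are favorable.** Let $\Xi_k=(\log k)^{A+3}$. Define the integer $n_k$ by
$$2^{-n_k-1}<\|c_k-y^*\|+\rho_k\le2^{-n_k}.$$
Call an index $k\ge3$ *unfavorable* if a random point is formed, $n_k\ge0$, and one of the following fails.

- (F1) $\|R(\hat y_k)-J_{n_k}(\hat y_k-y^*)\|\le\Xi_k\,(2^{-n_k}/\rho_k)^{d/2}\,2^{-n_k}\gamma_{n_k}$.
- (F2) $\|\hat y_k-y^*\|\ge\rho_k/\Xi_k$.
- (F3) If $Q+2\le k\le Q+d+1$, the vector $\hat y_k-y_k$ is at distance at least $\rho_k/\Xi_k$ from the span of $\{y_{j+1}-y_j:Q+2\le j<k\}$.

Condition on the past. By (4) and Markov's inequality, (F1) fails with probability at most $\Xi_k^{-2}$. The volumes of a ball and of a slab show that (F2) and (F3) each fail with probability at most $C_d/\Xi_k$. Hence
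$$\sum_k\frac{(\log k)^{A+1}}k\,\mathbb P(k\text{ is unfavorable})<\infty.$$
By Kronecker's lemma, almost surely only $o(K/(\log K)^{A+1})$ indices up to $K$ are unfavorable.

**Step 3: Most periods are good.** Fix a large $K$, and put $\ell=\log K$ and $\bar q=\ell^A$. Consider the periods contained in $[K/\ell,K)$. Each has length at most $\bar q$. To a period starting at $Q$, attach $h=a_{Q+1}$ and the window of scales
$$W=\{n:\ K^{-\bar q}h\le2^{-n}\le Kh\}.$$

A window has $O(\bar q\ell)$ elements. These elements tend to infinity with $K$, because $h$ is exponentially small in $K/\ell$. By the geometric decay in (10), each $n$ belongs to $O(\bar q\ell)$ windows. Since $\sum_n\gamma_n^2<\infty$, all but $O(K/(\bar q\ell))$ of the periods satisfy
$$\sum_{n\in W}\gamma_n^2\le\bar q^2\ell^2/K.\tag{12}$$

Call a period *good* if it satisfies (12) and contains no unfavorable index. By Step 2, all but $O(K/\ell)$ of the first $K$ iterations lie in good periods.

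**Step 4: Every momentum step in a good period succeeds.** Fix a good period that contains momentum steps. The notation $\tilde O$ hides fixed powers of $\ell$, uniformly over such periods and their indices.

Choose $J=J_n$ for one $n\in W$, and put $E(y)=R(y)-J(y-y^*)$. By (4), (12) and Cauchy–Schwarz,
$$\gamma_n+\|J_n-J\|=\tilde O(K^{-1/2})\qquad(n\in W).\tag{13}$$

By (10), there is a constant $C_0\ge1$ such that every late perturbed step satisfies
$$\|c_k-y^*\|\le C_0\rho_k\quad\text{and}\quad y_{k+1}=\hat y_k.\tag{14}$$
We show by induction that the momentum steps of the period satisfy (14) with the same $C_0$.

Suppose that (14) holds at the indices $Q+1,\dots,k$. At each such index $j$, we have $\rho_j\ge cK^{-1/2}a_j$, so (F2) gives $a_{j+1}\ge a_j/K$. Since $2^{-n_k}\asymp\rho_k$, it follows from this and (10) that $n_k\in W$. Now (F1), (13) and (F2) yield
$$\|E(y_{k+1})\|\le\tilde O(K^{-1/2})\,\rho_k\le\tilde O(K^{-1/2})\,a_{k+1}.\tag{15}$$
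The hidden factors depend on $C_0$, but they do not grow with $k-Q$.

In particular, (15) applies to $y_{Q+2},\dots,y_{Q+d+2}$. The columns of $Y-JS$ are $E(y_{j+1})-E(y_j)$, so
$$\|Y-JS\|=\tilde O(K^{-1/2})\,h.$$

During the $d+1$ perturbed steps, (F2) gives $\rho_j\ge h/\ell^{O(1)}$. By (F3), $|\det S|\ge h^d/\ell^{O(1)}$. The columns of $S$ have norm $O(h)$, so Cramer's rule gives $\|S^{-1}\|=\tilde O(1/h)$. Therefore $\|YS^{-1}-J\|=\tilde O(K^{-1/2})$. It follows that $Y$ is invertible and
$$\|SY^{-1}-J^{-1}\|=\tilde O(K^{-1/2}).\tag{16}$$

Now let $k$ be a momentum index, and assume (14) at $Q+1,\dots,k-1$. We have the identity
$$c_k-y^*=(J^{-1}-SY^{-1})R_k-J^{-1}E(y_k).$$
By (10), (15) and (16), its norm is at most $\tilde O(K^{-1/2})\|R_k\|$. For $k\in[K/\ell,K)$, the factor $e^{\sqrt{\log k}}$ dominates every power of $\ell$. Hence, uniformly,
$$\|c_k-y^*\|=o(\rho_k).\tag{17}$$
By the claim in Step 1, the trial is accepted. This completes the induction.

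**Step 5: The rate.** Rejections occur only outside good periods, which proves part 1.

At least $M_K-O(K/\ell)$ of the first $K$ iterations satisfy (11) with $16\omega_k^2=K^{-1+o(1)}$. All other iterations satisfy $r_{k+1}\le r_k$. Thus
$$r_K\le K^{-M_K+o(K)}.$$
Part 2 follows from (8), (10) and $\|x_K-x^*\|\le a_K$. Each period has at most $d+2$ steps that are not momentum steps, so $q_t\to\infty$ implies $M_K/K\to1$.

**Step 6: The limit is a strict local minimizer.** Since $T-\mathrm{id}$ is a contraction, $T$ is a bi-Lipschitz homeomorphism and $DT(y^*)$ is invertible. Also $T(y^*)=x^*$. By (5), $\nabla e$ is differentiable at $x^*$ with an invertible derivative $B$. As a second Fréchet derivative, $B$ is symmetric, and
$$e(x^*+w)=F(x^*)+\tfrac12\langle w,Bw\rangle+o(\|w\|^2).$$
If $B$ is positive definite, part 3 follows from $F\ge e$.

Otherwise $B$ has a negative eigenvalue. Since $V=e\circ T$, there are $z_0$ and $\delta>0$ with $\|z_0\|+2\delta\le1$ such that
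$$V(y^*+\rho z)<V(y^*)\qquad\text{for }\|z-z_0\|\le2\delta\text{ and all small }\rho>0.$$

If $\limsup M_K/K>0$, then (17) provides infinitely many momentum trials with $\|c_k-y^*\|\le\delta\rho_k$. This condition is decided before $\xi_k$ is drawn, and the event $\|\xi_k-z_0\|\le\delta$ has probability $\delta^d$. By the conditional Borel–Cantelli lemma, almost surely both hold together infinitely often.

Such a trial is accepted for large $k$ by Step 1. It gives $V(y_{k+1})<V(y^*)=V_\infty$, a contradiction. ∎

## Appendix F: Proof of Theorem 5

It suffices to treat $d=1$. For larger $d$, add half the squared norm of the remaining coordinates to $f$, and regard the remaining coordinates of $b$ as a Gaussian part of the seed.

**Step 1: A random objective.** For $n\ge0$, put
$$\alpha_n=\frac1{2\sqrt{n+3}\,\log(n+3)},\qquad\tau_n=\frac1{\log^2(n+3)},\qquad N_n=4\Big\lceil\frac1{\alpha_n\tau_n^3}\Big\rceil.$$
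Then $\sum_n\alpha_n^2<\infty$ and $N_n=n^{1/2+o(1)}$.

The intervals of level $0$ are $[j,j+1]$ for $j\in\mathbb Z$. Each interval of level $n$ is split into $N_n$ equal intervals of level $n+1$. The width at level $n$ is therefore
$$w_n=n^{-(1/2+o(1))n}.$$

Let $H$ be the continuous function on $[0,1]$ with $H(0)=0$ and slopes $1,-1,-1,1$ on the four quarters. Then $H(1)=0$, $\int_0^1H=0$ and $|H(u)|=\operatorname{dist}(u,\{0,\frac12,1\})$.

Attach to each interval $I$ an independent variable $U_I$, uniform on $[-1,1]$. Start from $G_0(x)=3x/2$. Suppose that $G_n$ is affine with slope $s_I\in(1,2)$ on each level-$n$ interval $I=[a,a+w_n]$. On $I$, define
$$G_{n+1}(x)=G_n(x)+\alpha_n\kappa_IU_I\,w_nH\Big(\frac{x-a}{w_n}\Big),\qquad\kappa_I=(s_I-1)(2-s_I).$$
Since $4$ divides $N_n$, this function is affine on the intervals of level $n+1$, and its slopes remain in $(1,2)$.

The $G_n$ converge uniformly to a function $G$. The function $f(x)=\int_0^xG$ is $1$-strongly convex with $2$-Lipschitz derivative. Each added term is supported in its interval and has integral zero. Hence, *outside the interior of $I$, neither $f$ nor $f'$ depends on the variables $U_{I'}$ with $I'\subseteq I$.*

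**Step 2: The solution.** Fix $j\in\mathbb Z$. Draw $b$ independently and uniformly from $G([j,j+1])=[\frac32j,\frac32(j+1)]$. Given $f$, the solution $x^*=G^{-1}(b)$ has density at most $\frac43$ on $[j,j+1]$.

Let $I_n$ be the level-$n$ interval containing $x^*$. Since $G=G_n$ at the endpoints of level $n$, we have $I_n=I$ exactly when $b\in G_n(I)$, up to a null event.

We claim that $\inf_n\kappa_{I_n}>0$ almost surely. Fix a point $x$ that is not an endpoint, and follow the intervals containing it. From level $n$ to level $n+1$, the quantity $\kappa$ is multiplied by
$$\big(1+\alpha_nu_n(2-s)\big)\big(1-\alpha_nu_n(s-1)\big),$$
where $s$ is the current slope and the $u_n$ are independent and uniform on $[-1,1]$.

The logarithm of this factor is $\alpha_nu_n(3-2s)+O(\alpha_n^2)$. The partial sums of the first terms form an $L^2$-bounded martingale, and the second terms are summable. So $\log\kappa$ converges almost surely. Fubini's theorem and the density bound prove the claim.

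**Step 3: Few levels are skipped.** Let $k_n$ be the first step at which the query or the estimate lies in the interior of $I_n$, with $k_n=\infty$ if there is none. This sequence is nondecreasing. Say that level $n$ is *skipped* if $k_{n+1}=k_n<\infty$.

Fix a level-$n$ interval $I=[a,a+w_n]$. Condition on $b$, the seed, and all $U_{I'}$ with $I'\not\subseteq I$. These data determine $\kappa_I$ and whether $I_n=I$. By Step 1, they also determine the first step at which the method enters the interior of $I$, and the two points announced at that step. The variable $U_I$ is still uniform.

Suppose that $I_n=I$ and $\kappa_I\ge\tau_n$. A skip requires $X\in I_{n+1}$ for one of these two points $X$. There are two cases.

- Suppose that $|H((X-a)/w_n)|\ge\tau_n$. Then $G_{n+1}(X)$ is affine in $U_I$, with a coefficient of modulus at least $\alpha_n\tau_n^2w_n$. The event $X\in I_{n+1}$ forces $|G_{n+1}(X)-b|\le2w_{n+1}$. Its conditional probability is at most $2/(N_n\alpha_n\tau_n^2)\le\tau_n/2$.
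- Suppose that $|H((X-a)/w_n)|<\tau_n$. Then $X\in I_{n+1}$ forces $x^*$ to lie within $2\tau_nw_n$ of an endpoint or the midpoint of $I_n$. By the density bound, this has total probability at most $11\tau_n$.

Consequently,
$$\mathbb P(\text{level }n\text{ is skipped and }\kappa_{I_n}\ge\tau_n)\le12\tau_n.$$
We have $\sum_{n\ge1}\tau_n/n<\infty$, and almost surely $\kappa_{I_n}\ge\tau_n$ for all large $n$. By Kronecker's lemma, almost surely only $o(n)$ of the first $n$ levels are skipped. Hence $k_n\ge n-o(n)$.

**Step 4: Conclusion.** By the density bound and the Borel–Cantelli lemma, almost surely $x^*$ is at distance at least $w_n/n^2$ from the endpoints of $I_n$ for all large $n$.

Fix $\delta>0$ and put $n=\lceil(1+\delta)K\rceil$. For large $K$ we have $k_n>K$, so $x_K$ is outside the interior of $I_n$. Thus
$$|x_K-x^*|\ge w_n/n^2=K^{-(\frac{1+\delta}2+o(1))K}.$$
Since $\delta$ is arbitrary, the asserted bound holds almost surely over $f$, $b$ and the seed.

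There are countably many choices of $j$. By Fubini's theorem, almost every realization of $f$ has the required property for almost every $b\in\mathbb R$. ∎
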